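# Large p Small n: When Does the Generalized Hotelling's Theorem Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Generalized Hotelling's Theorem of Secchi, Stamm and Vantini gives a chi-square limit for the Moore–Penrose version of Hotelling's $T^2$ when the data are normal, the sample size $n$ is fixed and the dimension $p$ diverges. We determine all populations for which this limit holds at every sample size, assuming only that the observations are i.i.d. and that the normalizing constants diverge. The limit holds for every $n$ as soon as it holds for infinitely many $n$. It is then equivalent to two central limit theorems: one for the squared norm of an observation, and one for four inner products among four observations. No moments and no model for the dependence among components are assumed. Applications to linear models and to normal scale mixtures are given.

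**Key words:** High-dimensional data, Hotelling's $T^2$, Exchangeable arrays, Characterization of the normal law.

## 1 Introduction

In genomics and medical imaging, a study often records thousands of variables on a handful of subjects. The natural asymptotic framework for such *large p small n* data keeps the number $n$ of sample units fixed and lets the number $p$ of variables grow. In this framework, Secchi et al. (2010, 2013) replace the inverse of the sample covariance matrix in Hotelling's $T^2$ by its Moore–Penrose inverse, and obtain a $\chi^2(n-1)$ limit for normal data.

Normality is a delicate assumption here. It can hardly be checked with so few observations, and there is no averaging over sample units to compensate for its failure. The aim of this paper is to replace it, together with the regularity assumptions on the covariance, by a condition that is necessary and sufficient. The only standing restriction, besides i.i.d. sampling, is that the normalizing constants diverge.

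The analogous question for $n\to\infty$ has a long history. Giné et al. (1997) answered it for Student's statistic, and Wang and Zhou (2026) for Hotelling's $T^2$ in fixed dimension. Li et al. (2026) answered it for symmetric i.i.d. components when $\limsup p/n<1$. These results concern $p<n$, and their answers involve domains of attraction of sums over the sample. For fixed $n$ the answer is of a different kind: it concerns the fluctuations of the Gram matrix of the data.

Section 2 recalls what is known for fixed $n$. Section 3 presents the characterization, with a confidence region and a test derived from it. Section 4 applies it to two families of models. Proofs are in the Appendix.

## 2 The Generalized Hotelling's $T^2$: State of the Art

For each $p$, let $X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^p$, and let $\mu_p\in\mathbb R^p$. For $n\ge2$, let $\bar X$ and $S$ be the sample mean and the sample covariance matrix (with divisor $n-1$) of $X_1,\dots,X_n$. Put

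$$U_n=\frac{n}{n-1}(\bar X-\mu_p)'S^+(\bar X-\mu_p),$$

where $S^+$ is the Moore–Penrose inverse. Thus $(n-1)U_n$ is the Generalized Hotelling's $T^2$. We write $\Rightarrow$ for convergence in distribution as $p\to\infty$.

**Theorem 1 (Generalized Hotelling's Theorem; Secchi et al., 2010, 2013).** *Assume that (i) $X_i\sim N_p(\mu_p,\Sigma_p)$, and (ii) $\Sigma_p$ satisfies the asymptotic regularity conditions of those authors. Then, with $c_p=(\operatorname{tr}\Sigma_p)^2/\operatorname{tr}\Sigma_p^2$, for every $n\ge2$:*

$$c_pU_n\Rightarrow\chi^2(n-1).\tag{1}$$

This is the sample form of their result. It is equivalent to the form involving a normal vector and an independent Wishart matrix with $n-1$ degrees of freedom. We do not use it in our proofs. The spherical case is also treated by Srivastava (2007). Note that $c_p\to\infty$ under the customary assumption that $\operatorname{tr}\Sigma_p/p$ and $\operatorname{tr}\Sigma_p^2/p$ have finite positive limits.

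Without normality, Pini et al. (2018) calibrate a Hilbert-space version of the statistic by permutations. Li (2022) keeps $n$ fixed and considers a linear model with finite fourth moments and $\operatorname{tr}\Sigma_p^4=o((\operatorname{tr}\Sigma_p^2)^2)$. That paper shows that the inner products of distinct centered observations are asymptotically independent and normal, and derives a $t$ test from their average. The Gram matrix also underlies the regular simplex representation of Hall et al. (2005), and Bubeck and Ganguly (2018) prove its asymptotic normality for i.i.d. log-concave components.

All these results give sufficient conditions. To our knowledge, the class of populations for which (1) holds has not been determined.

## 3 Inference for the Mean of Non-Normal Large p Small n Data

Let $G_{ij}=(X_i-\mu_p)'(X_j-\mu_p)$. Given constants $c_p>0$ and $a_p>b_p$, define the *standardized Gram array* $W^p$ by

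$$W^p_{ii}=\frac{G_{ii}-a_p}{\sigma_p},\qquad W^p_{ij}=\frac{G_{ij}-b_p}{\sigma_p}\quad(i\ne j),\qquad \sigma_p=\frac{a_p-b_p}{\sqrt{c_p}}.$$

Normal laws are allowed to have variance zero.

**Theorem 2 (Characterization Theorem).** *Assume that:*

*(i) for each $p$, the vectors $X_1,X_2,\dots$ are i.i.d. with an arbitrary law on $\mathbb R^p$;*

*(ii) $c_p$ is a positive sequence with $c_p\to\infty$;*

*then the following statements are equivalent.*

*(a) There are an infinite set $\mathcal N$ of sample sizes and numbers $\gamma_n>0$, with $\gamma_n=o(n)$ along $\mathcal N$, such that $c_pU_n\Rightarrow\gamma_n\chi^2(n-1)$ for each $n\in\mathcal N$.*

*(b) There are constants $a_p>b_p$, and $u,v\ge0$ not both zero, such that*

$$W^p_{11}\Rightarrow N(0,v)\qquad\text{and}\qquad(W^p_{12},W^p_{23},W^p_{34},W^p_{41})\Rightarrow N_4(0,uI_4).$$

*(c) There are $u,v\ge0$, not both zero, such that for every $n\ge2$*

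$$c_pU_n\Rightarrow\frac{v+(n-2)u}{n}\,\chi^2(n-1).$$

*The pair $(u,v)$ is the same in (b) and (c). Under (b), the entries $W^p_{ij}$, $i\le j$, converge jointly to independent centered normal variables.*

**Corollary 1 (Domain of the Generalized Hotelling's Theorem).** *Assume (i) and (ii). Then (1) holds for every $n\ge2$ if and only if it holds for infinitely many $n$, and if and only if (b) holds with $u=1$ and $v=2$.*

The difficult implication is from (a) to (b). For each $n$ we know the limit law of just one scalar statistic, and from these laws we must recover the joint limit law of all inner products. This is done through the next two theorems.

By an *exchangeable array* we mean a symmetric real random array $W=(W_{ij})_{i,j\ge1}$ with two properties. Its law is invariant under simultaneous permutations of rows and columns, and its principal subarrays on disjoint index sets are independent. Convergence of arrays means convergence of all finite subarrays. Put

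$$Q_n(W)=\sum_{i=1}^n(R_i-\bar R)^2,\qquad R_i=\sum_{j=1}^nW_{ij},\qquad\bar R=\frac1n\sum_{i=1}^nR_i.$$

**Theorem 3 (Limit Laws).** *Assume (i) and (ii).*

1. *Suppose that $P(X_1=X_2)\to0$ and that $c_pU_n$ is tight for two different values of $n$. Let $a_p$ and $b_p$ be medians of $G_{11}$ and $G_{12}$. Then $a_p>b_p$ for large $p$, and $W^p_{11}$ and $W^p_{12}$ are tight.*
2. *Suppose that $W^p_{11}$ and $W^p_{12}$ are tight for some $a_p>b_p$. Then $c_pU_n-Q_n(W^p)/n\to0$ in probability for every $n\ge2$. Every subsequence of $(W^p)$ has a further subsequence converging in distribution to an exchangeable array.*
3. *Every exchangeable array is the limit of $W^p$ for some sequence of populations with means $\mu_p$.*

**Theorem 4 (Characterization of Normal Arrays).** *Let $W$ be an exchangeable array. Assume that $Q_n(W)\sim\theta_n\chi^2(n-1)$ for all $n$ in an infinite set $\mathcal N$, with $\theta_n=o(n^2)$. Then the entries $W_{ij}$, $i\le j$, are independent and normal, and*

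$$\theta_n=\operatorname{Var}W_{11}+(n-2)\operatorname{Var}W_{12}.$$

For a diagonal array, $Q_n/(n-1)$ is a sample variance, and Theorem 4 follows from the characterization of Ruben (1975); see also Bondesson (1977). The use of a cycle of length four in (b) comes from the theory of quasi-random graphs (Chung et al., 1989).

In practice $c_p$, $u$ and $v$ are unknown, but Theorem 2 leads to a pivot that involves none of them. Let $n\ge4$ and $Y_i=X_i-\bar X$, and let $\bar G$ be the average of $G_{ij}$ over $i<j\le n$. For $m\in\mathbb R^p$ put

$$SS_1(m)=\frac1{n-2}\sum_{i=1}^n\Big[(n-2)Y_i'(\bar X-m)-|Y_i|^2+\frac1n\sum_{j=1}^n|Y_j|^2\Big]^2,$$

$$SS_2=\sum_{i<j\le n}(G_{ij}-\bar G)^2-SS_1(\mu_p),\qquad \mathcal F_n(m)=\frac{SS_1(m)/(n-1)}{SS_2/\nu},\qquad\nu=\frac{n(n-3)}2.$$

Set $\mathcal F_n=0$ if $SS_2=0$.

**Corollary 2 (An $F$ Pivot).** *The quantity $SS_2$ does not depend on $\mu_p$. If (i), (ii) and (b) hold with $u>0$, then for every $n\ge4$:*

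$$\mathcal F_n(\mu_p)\Rightarrow F(n-1,\nu).$$

Treating the inner products as a normal sample is the idea of Li (2022). The two sums of squares are those of the diallel analysis of Griffing (1956).

Under the assumptions of Corollary 2, a **Confidence Region** for $\mu_p$ with asymptotic level $1-\alpha$ is

$$\{m\in\mathbb R^p:\ \mathcal F_n(m)\le F_{1-\alpha}(n-1,\nu)\}.\tag{2}$$

The corresponding **Hypothesis Test** rejects $H_0:\mu_p=\mu_{0p}$ when $\mu_{0p}$ lies outside (2). Like the region of Secchi et al. (2010), the region (2) is invariant under translations in $\ker S$. We make no claim of increased power.

We close the section with three remarks on the scope of Theorem 2.

*The condition $\gamma_n=o(n)$ cannot be weakened to $\gamma_n=O(n)$.* Let $W^0$ have independent centered normal entries with $u=1$ and $v=2$. Let $W_{ij}=W^0_{ij}+\epsilon_i+\epsilon_j$, where the $\epsilon_i$ are further independent standard normal variables. Then $Q_n(W)/n\sim(n+1)\chi^2(n-1)$. By Theorem 3 these limits occur, and they are not of the form (c).

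*Four observations are needed in (b).* Let $\xi_i$ be i.i.d. uniform on $[0,1]$. Given these, let $\varepsilon_{ij}$, $i<j$, be independent signs with means $k(\xi_i,\xi_j)=\cos2\pi(\xi_i+\xi_j)$. With $W^0$ independent of all these variables, put $W_{ii}=W^0_{ii}$ and $W_{ij}=\varepsilon_{ij}|W^0_{ij}|$. The kernel $k$ integrates to zero in each variable and has nonzero eigenvalues $\pm1/2$. Hence $\varepsilon_{12},\varepsilon_{13},\varepsilon_{23}$ are independent fair signs, whereas $\mathbb E[\varepsilon_{12}\varepsilon_{23}\varepsilon_{34}\varepsilon_{14}]=1/8$. The $3\times3$ principal subarrays of $W$ and $W^0$ thus have the same law. By Theorems 3 and 4, there are populations for which (1) holds at $n=2$ and $n=3$ but fails for all large $n$.

*Two questions are not settled.* We do not know whether some larger finite set of sample sizes suffices in (a). We also do not treat bounded $c_p$, which arises when a fixed trace-class covariance operator is discretized.

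## 4 An Application to Linear Models and Normal Scale Mixtures

**Corollary 3 (Linear Models).** *Assume that:*

*(i′) $X_i=\mu_p+\Gamma_pZ_i$, where $\Gamma_p$ is a matrix with $p$ rows, and the components of the $Z_i$ are i.i.d. from a fixed law with mean $0$, variance $1$ and finite fourth moment $3+\kappa$;*

*(ii′) $c_p=(\operatorname{tr}\Sigma_p)^2/\operatorname{tr}\Sigma_p^2\to\infty$, where $\Sigma_p=\Gamma_p\Gamma_p'$;*

*then (a) holds if and only if*

$$\frac{\operatorname{tr}\Sigma_p^4}{(\operatorname{tr}\Sigma_p^2)^2}\to0\qquad\text{and}\qquad\kappa_p:=\kappa\,\frac{\sum_k(\Gamma_p'\Gamma_p)_{kk}^2}{\operatorname{tr}\Sigma_p^2}\ \text{ has a limit }\kappa_*.\tag{3}$$

*In that case $c_pU_n\Rightarrow(1+\kappa_*/n)\chi^2(n-1)$ for every $n\ge2$, and Corollary 2 applies.*

Normal data have $\kappa=0$. For them, under (ii′), the conclusion of Theorem 1 holds exactly when the first condition in (3) does. The same is true of every non-normal linear model with $\kappa_p\to0$.

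Otherwise the error in (1) can be large. For independent centered unit exponential components, $\kappa_*=6$. With $n=3$, the nominal 5% test based on (1) then has asymptotic size $0.05^{1/3}\approx0.37$.

Theorem 2 also covers infinite fourth moments. Let $\mu_p=0$ and let the components be i.i.d. and standardized. Suppose their squares have infinite variance and lie in the domain of attraction of the normal law, as for Student's law with four degrees of freedom. Then $(|X_1|^2-p)/s_p\Rightarrow N(0,1)$ for some $\sqrt p\ll s_p\ll p$, while $G_{12}/s_p\to0$ in probability. So (b) holds with $a_p=p$, $b_p=0$, $c_p=p^2/s_p^2$, $u=0$ and $v=1$. The limit is $\chi^2(n-1)/n$.

**Corollary 4 (Normal Scale Mixtures).** *Assume that:*

*(i″) $X_1=\mu_p+\rho_pY$, where $Y\sim N_p(0,\Lambda_p)$ and the random scalar $\rho_p>0$ is independent of $Y$;*

*(ii″) $\operatorname{tr}\Lambda_p^4=o((\operatorname{tr}\Lambda_p^2)^2)$ and $c_p=(\operatorname{tr}\Lambda_p)^2/\operatorname{tr}\Lambda_p^2$;*

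*then (1) holds for every $n\ge2$ if and only if $\sqrt{c_p}\,(\rho_p^2/r_p-1)\to0$ in probability for some constants $r_p>0$.*

For instance, under (ii″), a multivariate Student law with any fixed number of degrees of freedom violates (1) for all but finitely many $n$.

## Appendix: Proofs

We use the Aldous–Hoover theorem in the following form (Kallenberg, 2005, Theorem 7.22 and Lemma 7.35). Every exchangeable array, in the sense of Section 3, has the law of an array

$$W_{ii}=D(\xi_i),\qquad W_{ij}=f(\xi_i,\xi_j,\xi_{ij})\quad(i<j).\tag{4}$$

Here the $\xi_i$ and $\xi_{ij}$ are i.i.d. uniform on $[0,1]$, the functions $D$ and $f$ are measurable, and $f$ is symmetric in its first two arguments.

### A.1 Proof of Theorem 3

For an index set $I$, write $Q_I$ for $Q_{|I|}$ evaluated on the principal submatrix indexed by $I$.

**Lemma 1.** *Let $2\le n<n'$ and $M=n'+2$. There is a constant $C$ with the following property. For every symmetric $M\times M$ matrix $w$, any two diagonal entries, and any two off-diagonal entries, differ by at most*

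$$C\max\{Q_I(w)^{1/2}:\ |I|\in\{n,n'\}\}.$$

*Proof.* The maximum is a seminorm on a finite-dimensional space. So it suffices to show that the differences vanish when the maximum does.

Fix $i\ne j$, and put $x_k=w_{ik}-w_{jk}$ for the $n'$ remaining indices $k$. Equality of row sums gives

$$w_{ii}-w_{jj}+\sum_{k\in J}x_k=0$$

for every set $J$ of $n-2$ or $n'-2$ remaining indices. Since $1\le n'-2<n'$, exchanging one element of $J$ shows that all $x_k$ are equal. Comparing the two sizes gives $x_k=0$ and $w_{ii}=w_{jj}$. Off-diagonal entries that share an index are therefore equal, and hence all are. ∎

Let $\mathbf X$ have columns $X_i-\mu_p$, $i\le n$, so that $G=\mathbf X'\mathbf X$. Let $e=\mathbf 1/\sqrt n$, and let the columns of $B$ be an orthonormal basis of $e^\perp$. With $\mathbf Y=\mathbf XB$ we have $(n-1)S=\mathbf Y\mathbf Y'$ and $\sqrt n(\bar X-\mu_p)=\mathbf Xe$. The vector $x=\mathbf Y^+\mathbf Xe$ satisfies the normal equations whatever the rank of $\mathbf Y$. Therefore

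$$U_n=|x|^2,\qquad(B'GB)x=B'Ge,\qquad|B'Ge|^2=Q_n(G)/n.\tag{5}$$

*Part 1.* Let $n<n'$ be the two sample sizes, and put $M=n'+2$ and $\Delta=\max_{i,j\le M}|X_i-X_j|^2$. Then $P(\Delta>0)\to1$. For any subsample of the first $M$ observations, $\|B'GB\|\le\operatorname{tr}\mathbf Y\mathbf Y'\le M\Delta$. By (5), tightness and Lemma 1,

$$G_{ii}-G_{11}=O_P(\Delta/\sqrt{c_p}),\qquad G_{ij}-G_{12}=O_P(\Delta/\sqrt{c_p})\qquad(i\ne j,\ i,j\le M).\tag{6}$$

Put $L=G_{11}-G_{12}$ and $L'=G_{33}-G_{34}$. Since $|X_i-X_j|^2=G_{ii}+G_{jj}-2G_{ij}$, (6) shows that $2L/\Delta$ and $2L'/\Delta$ tend to $1$ in probability.

The variables $L$ and $L'$ are i.i.d. Let $\tau_p$ be a median of $L$; it is positive for large $p$. For $\epsilon>0$,

$$\tfrac12P\big(L>(1+\epsilon)\tau_p\big)\le P\big(L>(1+\epsilon)\tau_p,\ L'\le\tau_p\big)\to0.$$

The lower tail is handled in the same way. Hence $L/\tau_p\to1$ and $\Delta/\tau_p\to2$ in probability.

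By (6), $\sqrt{c_p}(G_{11}-G_{22})/\tau_p$ and $\sqrt{c_p}(G_{12}-G_{34})/\tau_p$ are tight. For i.i.d. variables $Z,Z'$ we have the symmetrization inequality

$$P(|Z-\operatorname{med}Z|>t)\le2P(|Z-Z'|>t).$$

It shows that $\sqrt{c_p}(G_{11}-a_p)/\tau_p$ and $\sqrt{c_p}(G_{12}-b_p)/\tau_p$ are tight. Consequently $(a_p-b_p)/\tau_p\to1$, and Part 1 follows.

*Part 2.* We have $G=(a_p-b_p)(I+W^p/\sqrt{c_p})+b_p\mathbf 1\mathbf 1'$ and $B'\mathbf 1=0$. By (5), with probability tending to one,

$$c_pU_n=\big|(I+B'W^pB/\sqrt{c_p})^{-1}B'W^pe\big|^2=Q_n(W^p)/n+o_P(1).$$

Prokhorov's theorem gives convergent subsequences. Both properties that define an exchangeable array hold for $W^p$ and pass to the limit.

*Part 3.* Fix $n$ and a bounded continuous function on $n\times n$ matrices. Average it over the subarrays of $W$ given by all ordered $n$-tuples of distinct indices at most $N$. The variance of this average is $O(1/N)$, because disjoint subarrays are independent. Using countably many convergence-determining functions, we can therefore choose deterministic symmetric $N\times N$ matrices $w^N$ whose randomly sampled subarrays converge in law to those of $W$.

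Let $N=N_p\le p$ diverge so slowly that $\|w^N\|<\sqrt{c_p}$ for large $p$. Then $I+w^N/\sqrt{c_p}$ is the Gram matrix of $N$ distinct points of $\mathbb R^p$. Sample uniformly from these points, and take $\mu_p=0$, $a_p=1$ and $b_p=0$. Any fixed number of draws are distinct with probability tending to one, so $W^p\Rightarrow W$. Mixing the population with a suitable point mass of weight $1/p$ makes its mean zero and does not change the limit. ∎

### A.2 Proof of Theorem 4

We turn the hypothesis into an identity of formal power series and expand it over connected graphs, as in Mayer's expansion in statistical mechanics. We then let $n\to\infty$ at the scale where the first departure from normality becomes visible. Only paths and cycles survive, and we show that their contributions cannot cancel.

**Step 1: moments.** Represent $W$ as in (4). By Lemma 1, $W_{11}-W_{22}$ and $W_{12}-W_{34}$ have all moments. By symmetrization, so do $W_{11}$ and $W_{12}$. Subtracting the means of the entries does not change $Q_n$, so we assume that they are zero. Put $v=\mathbb EW_{11}^2$, $u=\mathbb EW_{12}^2$ and $m(\xi_1)=\mathbb E[W_{12}\mid\xi_1]$.

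We have

$$\theta_n=\frac{\mathbb EQ_n}{n-1}=\frac12\mathbb E(R_1-R_2)^2,\qquad R_1-R_2=W_{11}-W_{22}+\sum_{j=3}^n(W_{1j}-W_{2j}).$$

Conditioning on $\xi_1,\xi_2$ gives $\theta_n\ge\operatorname{Var}[D(\xi_1)+(n-2)m(\xi_1)]$. Since $\theta_n=o(n^2)$, it follows that $m=0$. The entries appearing in $R_1-R_2$ are then uncorrelated, so $\theta_n=v+(n-2)u$.

**Step 2: a formal identity.** Define Hermite polynomials by

$$e^{sx-\theta s^2/2}=\sum_{k\ge0}s^kH_k(x;\theta).$$

For $l\ge0$ and $k\ge1$ put

$$\phi_l(\xi_1)=H_l(W_{11};v),\qquad h_k(\xi_1,\xi_2)=\mathbb E[H_k(W_{12};u)\mid\xi_1,\xi_2],$$

$$\psi_{k,l}(\xi_1)=\mathbb E[h_k(\xi_1,\xi_2)\phi_l(\xi_2)\mid\xi_1].$$

These variables have all moments, $\phi_0=1$, and $\psi_{1,0}=m=0$. With the convention $\min\emptyset=\infty$, let

$$q=\min\{k:h_k\ne0\},\qquad d=\min\{k+l:\psi_{k,l}\ne0\}.$$

Then $d\ge q$.

Fix $n\in\mathcal N$, and let $z\sim N_n(0,I-\mathbf 1\mathbf 1'/n)$ be independent of everything else. The direction $z/|z|$ is uniform on the unit sphere of $\mathbf 1^\perp$ and independent of $|z|$. The projection of $R=(R_1,\dots,R_n)'$ on $\mathbf 1^\perp$ has squared length $Q_n\sim\theta_n\chi^2(n-1)$. Hence, given $|z|$, the variable $z'R$ is $N(0,\theta_n|z|^2)$. It follows that

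$$\mathbb E\exp\big(sz'R-s^2\theta_n|z|^2/2\big)=1.$$

Here and below all series are formal, and expectations are taken coefficient by coefficient.

Because $\sum_iz_i=0$,

$$z'R=\sum_iz_iW_{ii}+\sum_{i<j}(z_i+z_j)W_{ij},\qquad\theta_n|z|^2=v\sum_iz_i^2+u\sum_{i<j}(z_i+z_j)^2.$$

Integrating out the $\xi_{ij}$ therefore gives

$$\mathbb E\prod_{i\le n}\Phi_i\prod_{i<j\le n}(1+F_{ij})=1\qquad(n\in\mathcal N),\tag{7}$$

where

$$\Phi_i=\sum_{l\ge0}s^l\phi_l(\xi_i)z_i^l,\qquad F_{ij}=\sum_{k\ge1}s^kh_k(\xi_i,\xi_j)(z_i+z_j)^k.$$

**Step 3: the diagonal.** This step adapts the moment comparison used for the sample variance. Put $\alpha_l=\mathbb E\phi_l(\xi_1)$, so that $\alpha_1=0$, and let $d_*=\min(d,3q)$. We claim that

$$\alpha_l=0\quad\text{for even }l\text{ with }0<l<d_*,\text{ and for odd }l<d_*/2.\tag{8}$$

Expand the second product in (7) as a sum over graphs on $\{1,\dots,n\}$. A graph with at least one edge has a leaf or a cycle. If it has a leaf, integrating out the $\xi$ of that leaf shows that its term is divisible by $s^d$. If it has a cycle, its term is divisible by $s^{3q}$. Thus

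$$\mathbb E\prod_{i\le n}\sum_{l\ge0}\alpha_ls^lz_i^l\equiv1\pmod{s^{d_*}}.$$

Let $r\ge3$ be the least odd index with $\alpha_r\ne0$, possibly infinite. In a coefficient of even order, the number of odd indices is even. So for positive even $l<\min(d_*,2r)$, induction gives $n\alpha_l\mathbb Ez_1^l=0$, and $\alpha_l=0$.

It remains to exclude $2r<d_*$. In that case the coefficient of $s^{2r}$ gives

$$n\alpha_{2r}\mathbb Ez_1^{2r}+\binom n2\alpha_r^2\,\mathbb E[z_1^rz_2^r]=0.$$

The correlation of $z_1$ and $z_2$ is $\varrho=-1/(n-1)$. The Hermite expansion of $x^r$ gives

$$\mathbb E[z_1^rz_2^r]=\mathbb E[z_1^{2r}]\sum_{j\text{ odd},\ j\le r}\pi_j\varrho^j,$$

where the $\pi_j\ge0$ do not depend on $n$ and $\pi_r>0$. Therefore

$$2\alpha_{2r}=\alpha_r^2\sum_{j\text{ odd},\ j\le r}\pi_j(n-1)^{1-j}\qquad(n\in\mathcal N).$$

The right side is strictly decreasing in $n$, which is impossible. This proves (8).

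Suppose that $q=\infty$. Then $d_*=\infty$, and (8) shows that $W_{11}$ has the moments of $N(0,v)$. Also, given $\xi_1,\xi_2$, the entry $W_{12}$ has the moments of $N(0,u)$. Normal laws are determined by their moments, so the theorem follows from (4). **From now on we assume $q<\infty$ and derive a contradiction.**

**Step 4: connected graphs and the choice of scale.** Let $\eta,\zeta,\zeta_1,\zeta_2,\dots$ be further independent standard normal variables, and put $y=\mathrm i\eta/\sqrt n$, where $\mathrm i^2=-1$. The vectors $z$ and $(\zeta_i+y)_{i\le n}$ have the same moment generating function. Each coefficient in (7) is a polynomial in $z$, so we may substitute $z_i=\zeta_i+y$.

Write $\mathbb E_0$ for expectation with $\eta$ held fixed. Put $C_1=\mathbb E_0\Phi_1-1$ and

$$C_V=\frac1{V!}\sum_{\Gamma}\mathbb E_0\prod_{i\le V}\Phi_i\prod_{ij\in\Gamma}F_{ij}\qquad(V\ge2),$$

where $\Gamma$ runs over the connected graphs on $\{1,\dots,V\}$. Under $\mathbb E_0$, the term of a graph factorizes over its components. So (7) becomes

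$$\mathbb E\sum_{j\ge0}\frac1{j!}\sum_{V_1,\dots,V_j\ge1}(n)_{V_1+\dots+V_j}\,C_{V_1}\cdots C_{V_j}=1,\tag{9}$$

where $(n)_V=n(n-1)\cdots(n-V+1)$. The series $C_V$ is divisible by $s^{\max(1,V-1)}$. Hence the number of terms contributing to any given power of $s$ is bounded independently of $n$.

For $K\ge1$ define

$$g_K(\xi_1,x)=\sum_{k+l=K}\psi_{k,l}(\xi_1)\,\mathbb E[(x+\zeta)^k\zeta^l],$$

$$J_K(x,x')=\sum_{k+l+l'=K}\mathbb E[\phi_{l'}(\xi_1)\phi_l(\xi_2)h_k(\xi_1,\xi_2)]\;x^{l'}(x')^l(x+x')^k,$$

where $k\ge1$ in both sums. The polynomial $J_K$ is symmetric, homogeneous of degree $K$ and divisible by $(x+x')^q$. It vanishes for $K<d$. Put

$$d_1=\min\{K:g_K\ne0\},\qquad d_2=\min\{K:\mathbb EJ_K(\zeta_1,\zeta_2)\ne0\},$$

$$\lambda=\min\{q,\ 2d_1/3,\ d_2/2\}.$$

Then $0<\lambda<\infty$, and $d_1\ge2$ because $\psi_{1,0}=0$.

We need two facts. The first is

$$d>\lambda,\qquad\text{and hence}\qquad d_*>\lambda.\tag{10}$$

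This is clear if $d>q$. If $d=q$, then $g_q=\psi_{q,0}(\xi_1)\,\mathbb E(x+\zeta)^q\ne0$, so $\lambda\le2d/3$.

For the second, note that $\mathbb EJ_K(x,\zeta)=\sum_{l'<K}x^{l'}\,\mathbb E[\phi_{l'}(\xi_1)g_{K-l'}(\xi_1,x)]$. Therefore

$$\mathbb EJ_K(x,\zeta)=\mathbb Eg_K(\xi_1,x)\qquad\text{for }K\le d_1,\tag{11}$$

and both sides vanish for $K<d_1$.

We adopt the convention that an object with a non-integer index is zero. In the space $L^2$ of functions of $(\xi_1,\zeta_1)$, put

$$g=g_{3\lambda/2}(\xi_1,\zeta_1),\qquad\beta=\langle g,\zeta_1\rangle,\qquad\delta=\tfrac12\mathbb EJ_{2\lambda}(\zeta_1,\zeta_2).$$

Let $\mathcal K$ be the self-adjoint Hilbert–Schmidt operator on this space with kernel $h_\lambda(\xi_1,\xi_2)(\zeta_1+\zeta_2)^\lambda$. By the definition of $\lambda$, *at least one of $\mathcal K$, $g$ and $\delta$ is nonzero.*

**Step 5: the limit.** Substitute $s=tn^{-1/\lambda}$ and let $n\to\infty$ in $\mathcal N$. We compute the limit of each $n^VC_V$, coefficient by coefficient in $t$ and $\eta$.

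*One vertex.* We have

$$nC_1=\sum_{l\ge1}t^l\alpha_l\,n^{1-l/\lambda}\,\mathbb E_0(\zeta+y)^l.$$

By (8) and (10), a nonzero term with $l$ even has $l>\lambda$. A nonzero term with $l$ odd has $l>\lambda/2$ and is divisible by $y$, which carries a factor $n^{-1/2}$. Hence $nC_1\to0$.

*Two vertices.* We have

$$n^2C_2=\tfrac12\sum_{K\ge d}t^Kn^{2-K/\lambda}\,\mathbb E_0J_K(\zeta_1+y,\zeta_2+y).$$

We expand this in powers of $y$.

- The constant term vanishes for $K<2\lambda$, and it contributes $\delta t^{2\lambda}$ in the limit.
- By symmetry and Gaussian integration by parts, the linear term of $\frac12\mathbb E_0J_K(\zeta_1+y,\zeta_2+y)$ is $y\,\mathbb E[\zeta_1J_K(\zeta_1,\zeta_2)]$. By (11), it vanishes for $K<3\lambda/2$ and equals $y\beta$ for $K=3\lambda/2$. Larger $K$ contribute nothing in the limit.
- Higher powers of $y$ contribute $O(n^{1-d/\lambda})$, which tends to zero by (10).

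Thus $n^2C_2\to\delta t^{2\lambda}+\mathrm i\eta\beta t^{3\lambda/2}$.

*At least three vertices.* Let $\Gamma$ be connected, with $V\ge3$ vertices, $E$ edges and $L$ leaves. No two leaves are adjacent. If $j$ is a leaf attached to $i$, integrating $\Phi_jF_{ij}$ over $(\xi_j,\zeta_j)$ gives

$$\sum_{K\ge d}s^K\big[g_K(\xi_i,\zeta_i)+y\,\tilde g_K(\xi_i,\zeta_i,y)\big],$$

where $\tilde g_K$ is a polynomial in $y$. Multiplied by $n^{3/2}$, this tends to $t^{3\lambda/2}g(\xi_i,\zeta_i)$. Indeed, $g_K=0$ for $K<3\lambda/2$, and the terms containing $y$ are $O(n^{1-d/\lambda})$.

For the other edges and vertices,

$$nF_{ij}\to t^\lambda h_\lambda(\xi_i,\xi_j)(\zeta_i+\zeta_j)^\lambda,\qquad\Phi_i\to1.$$

Each coefficient here is a finite combination of fixed variables that have all moments, so we may multiply these limits and take expectations. The contribution of $\Gamma$ to $n^VC_V$ is therefore $n^{V-E-L/2}$ times a convergent series.

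A tree has $E=V-1$ and $L\ge2$. Any other connected graph has $E\ge V$. So $V-E-L/2\le0$, with equality only for paths and cycles. There are $V!/2$ labelled paths and $(V-1)!/2$ labelled cycles. Hence

$$n^VC_V\to t^{\lambda V}\Big[\frac12\langle g,\mathcal K^{V-3}g\rangle+\frac1{2V}\operatorname{tr}\mathcal K^V\Big].$$

Since $(n)_V/n^V\to1$, the limit of (9) is $\mathbb E\exp(\sum_V\lim n^VC_V)=1$. We use $\mathbb E\exp(\mathrm i\eta\beta t^{3\lambda/2})=\exp(-\beta^2t^{3\lambda}/2)$, take logarithms and compare powers of $t$. The result is

$$\delta=0,\qquad\|g\|^2-\beta^2+\tfrac13\operatorname{tr}\mathcal K^3=0,\tag{12}$$

$$V\langle g,\mathcal K^{V-3}g\rangle+\operatorname{tr}\mathcal K^V=0\qquad(V\ge4).\tag{13}$$

**Step 6: the contradiction.** Suppose that $\rho=\|\mathcal K\|>0$, and let $V\to\infty$ through even values. Then $\rho^{-V}\operatorname{tr}\mathcal K^V$ tends to the number $N\ge1$ of eigenvalues of modulus $\rho$, counted with multiplicity. Since $\mathcal K$ is compact,

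$$\rho^{-V}\langle g,\mathcal K^{V-3}g\rangle=A+O(\vartheta^V)$$

for some constant $A$ and some $\vartheta<1$. Now (13) reads $VA+N+o(1)=0$, which is impossible. Hence $\mathcal K=0$, and so $q>\lambda$.

As $\mathcal K=0$ and $\delta=0$, we must have $g\ne0$, that is, $d_1=3\lambda/2$. In particular $q>\lambda\ge4/3$, so $q\ge2$. By (12), $\|g\|^2=\langle g,\zeta_1\rangle^2$. Equality in the Cauchy–Schwarz inequality gives $g=\beta\zeta_1$ with $\beta\ne0$.

Put $K=d_1$ and write $J_K(x,x')=\sum_jA_jx^{K-j}(x')^j$. By (11),

$$\sum_{j\text{ even}}A_j\,\mathbb E[\zeta^j]\,x^{K-j}=\beta x.$$

So $K$ is odd, hence $K\ge3$, and $A_{K-1}$ is the only nonzero coefficient with even index. The symmetry $A_j=A_{K-j}$ exchanges even and odd indices. Therefore

$$J_K(x,1)=A_{K-1}\,x\,(1+x^{K-2}).$$

This polynomial has a simple zero at $x=-1$. But it is divisible by $(x+1)^q$ with $q\ge2$. This contradiction completes the proof. ∎

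### A.3 Proofs of Theorem 2 and of Corollaries 1 and 2

*(a) implies (b).* For $n\in\mathcal N$, we have $P(X_1=\dots=X_n)\le P(U_n=0)\to0$. So the mass of the largest atom of the population tends to zero, and $P(X_1=X_2)\to0$.

Apply Theorem 3, centering at the medians. Every subsequential limit $W$ of $W^p$ satisfies $Q_n(W)\sim n\gamma_n\chi^2(n-1)$ for $n\in\mathcal N$. By Theorem 4, its entries are independent and normal. They have median zero, and hence mean zero. Their variances are determined by $v+(n-2)u=n\gamma_n>0$ at two values of $n$. All subsequential limits thus have the same law, and (b) follows.

*(b) implies (c).* Let $W$ be a subsequential limit given by Part 2 of Theorem 3, represented as in (4). Let $\varphi$ be bounded and measurable, with mean zero under $N(0,u)$. Let $\mathcal K_\varphi$ be the self-adjoint operator with kernel $\mathbb E[\varphi(W_{12})\mid\xi_1,\xi_2]$. By (b),

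$$\operatorname{tr}\mathcal K_\varphi^4=\mathbb E[\varphi(W_{12})\varphi(W_{23})\varphi(W_{34})\varphi(W_{41})]=0,$$

so $\mathcal K_\varphi=0$. Taking a countable determining family of functions $\varphi$, we see that $W_{12}$ is $N(0,u)$ conditionally on $\xi_1,\xi_2$.

Hence the entries of $W$ are independent, with law $N(0,u)$ off the diagonal and $N(0,v)$ on it. This identifies the limit of the whole sequence $W^p$. The vector of the $n$ row sums is centered normal with covariance $[v+(n-2)u]I+u\mathbf 1\mathbf 1'$. Thus $Q_n(W)\sim[v+(n-2)u]\chi^2(n-1)$, and Part 2 of Theorem 3 gives (c).

*(c) implies (a).* Take $\mathcal N=\{3,4,\dots\}$. ∎

Corollary 1 follows because $v+(n-2)u=n$ for two values of $n$ if and only if $u=1$ and $v=2$.

For Corollary 2, view $(G_{ij})_{i<j}$ as a vector in $\mathbb R^{n(n-1)/2}$. Decompose this space into three orthogonal parts: the constant vectors, the space

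$$\mathcal R=\Big\{(x_i+x_j)_{i<j}:\ \sum_ix_i=0\Big\},$$

and the remainder. Their dimensions are $1$, $n-1$ and $\nu$.

Put $r_i=\sum_{j\ne i}G_{ij}$. The vector $(x_i+x_j)\in\mathcal R$ has squared length $(n-2)|x|^2$, and its inner product with $(G_{ij})$ is $\sum_ix_ir_i$. So the projection of $(G_{ij})$ on $\mathcal R$ has squared length $\sum_i(r_i-\bar r)^2/(n-2)$. This equals $SS_1(\mu_p)$, because

$$r_i=(n-2)Y_i'(\bar X-\mu_p)-|Y_i|^2+(n-1)|\bar X-\mu_p|^2.$$

It follows that $SS_2$ is the squared length of the projection on the remainder. Changing $\mu_p$ adds to $(G_{ij})$ a constant vector and an element of $\mathcal R$, so $SS_2$ is unchanged.

The ratio of the two squared lengths is the same for $(G_{ij})$ and for $(W^p_{ij})$. The latter vector converges to a vector of i.i.d. $N(0,u)$ variables with $u>0$, which gives the $F$ limit. ∎

### A.4 Proofs of Corollaries 3 and 4

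We use the central limit theorem for quadratic forms in the following form (Bhansali et al., 2007). Let $Z$ have i.i.d. standardized components from a fixed law with finite fourth moment. Let $M_p$ be symmetric matrices with bounded Frobenius norms and with $\|M_p\|\to0$. If $\operatorname{Var}(Z'M_pZ)\to\varsigma^2$, then $Z'M_pZ-\operatorname{tr}M_p\Rightarrow N(0,\varsigma^2)$.

*Proof of Corollary 3.* Put $A=\Gamma_p'\Gamma_p$, so that $G_{ij}=Z_i'AZ_j$. Then $\mathbb EG_{11}=\operatorname{tr}\Sigma_p$ and $\operatorname{Var}G_{11}=(2+\kappa_p)\operatorname{tr}\Sigma_p^2$, where $|\kappa_p|\le|\kappa|$. The $G_{ij}$, $i<j$, are centered and uncorrelated, with variance $\operatorname{tr}\Sigma_p^2$.

Assume (3). Take $a_p=\operatorname{tr}\Sigma_p$ and $b_p=0$, so that $\sigma_p^2=\operatorname{tr}\Sigma_p^2$ and $\|A\|/\sigma_p\to0$. Apply the quoted theorem to $A/\sigma_p$, and to $M\otimes A/\sigma_p$ for each symmetric $4\times4$ matrix $M$ with zero diagonal. By the Cramér–Wold device, (b) holds with $u=1$ and $v=2+\kappa_*$. Theorem 2 gives the stated limit.

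Conversely, assume (a), and hence (b). Then $(G_{11}-G_{12})/(a_p-b_p)\to1$ in probability. By Chebyshev's inequality and (ii′), also $(G_{11}-G_{12})/\operatorname{tr}\Sigma_p\to1$ in probability. Hence $\sigma_p^2/\operatorname{tr}\Sigma_p^2\to1$.

For a constant $C$ depending only on $\kappa$,

$$\mathbb E[G_{12}^4\mid Z_1]\le C(Z_1'A^2Z_1)^2,\qquad\mathbb E(Z_1'A^2Z_1)^2\le C(\operatorname{tr}\Sigma_p^2)^2.$$

So $G_{12}/\sigma_p$ is centered and bounded in $L^4$, and (b) forces $b_p/\sigma_p\to0$.

Conditioning on $Z_1,Z_3$ and applying the Cauchy–Schwarz inequality with the same bounds shows that $G_{12}G_{23}G_{34}G_{41}/\sigma_p^4$ is bounded in $L^2$. Its mean is $\operatorname{tr}\Sigma_p^4/\sigma_p^4$, which therefore tends to zero by (b). This is the first condition in (3).

Finally, apply the first half of the proof along subsequences. Every limit point $\kappa_*$ of the bounded sequence $\kappa_p$ satisfies $1+\kappa_*/n=\gamma_n$ for $n\in\mathcal N$. So $\kappa_p$ converges. ∎

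*Proof of Corollary 4.* We have $c_p\ge\operatorname{tr}\Lambda_p^2/\|\Lambda_p\|^2\to\infty$. By the preceding proof, $Y$ satisfies (b) with $a_p=\operatorname{tr}\Lambda_p$, $b_p=0$, $u=1$ and $v=2$. If the condition on $\rho_p$ holds, Slutsky's theorem gives (b) for the mixture, with $a_p=r_p\operatorname{tr}\Lambda_p$, $b_p=0$ and the same $u$ and $v$.

Conversely, suppose that (b) holds with $u=1$ and $v=2$. The law of $G_{12}$ is symmetric, so $b_p/\sigma_p\to0$. Hence $a_p/(a_p-b_p)\to1$, and

$$\sqrt{c_p}\log\frac{G_{11}}{a_p}=\sqrt{c_p}\log\frac{\rho_p^2\operatorname{tr}\Lambda_p}{a_p}+\sqrt{c_p}\log\frac{|Y|^2}{\operatorname{tr}\Lambda_p}\ \Rightarrow\ N(0,2).$$

The two summands are independent, and the second also converges to $N(0,2)$. Dividing characteristic functions shows that the first tends to zero in probability. This is the stated condition with $r_p=a_p/\operatorname{tr}\Lambda_p$. ∎
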